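# Limits of concentration of measure for wave transmission through independent disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration of measure has been proposed as the reason why a single disordered sample behaves like its ensemble. We ask how much of this follows, for the transmitted flux, from independence of the disorder alone. We consider the lattice Helmholtz equation at a fixed frequency, in a sample with $M$ sites, $N$ open channels and a large shortest side $n$. In three dimensions, the largest variance of the conductance over all independent, not necessarily identically distributed, site disorder is of order $\min(M,N^2)$. In two dimensions it lies between constant multiples of $\min(M/\ln^{3/2}n,\,N^2)$ and $\min(M/\ln\ln n,\,N^2)$. Thus independent point scatterers in a long linear medium can cause conductance fluctuations of order $N$. The examples are designed, high-contrast media whose conductance measures a ground-state energy difference of a random-field Ising model.

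---

An experiment on waves in a disordered medium uses one sample and one incoming wave, while theory usually averages over both. Concentration of measure (CM) can justify such averages, as it does in the foundations of statistical mechanics [1]. Fang, Zhao and Tian [2] brought this idea to open media. They treated two kinds of typicality: over incoming waves in a fixed sample, and over samples.

For the second kind, their Eq. (10) bounds the probability that the channel-averaged energy density $W(x;\omega)$ deviates from its mean by more than $\varepsilon$. The bound is $2\exp[-2N\varepsilon^2/(\tilde c(x)\pi\sigma)^2]$. It is derived for wide diffusive slabs with Gaussian disorder of variance $\sigma^2$, using a numerically supported form of the eigenchannel profiles, and it is conjectured for narrow diffusive samples. At the output face, $W(L;\omega)$ is the conductance $g$ divided by $N$. There, their wave-to-wave inequality holds with a rate of order $N$ in every medium. It is natural to ask whether the sample-to-sample inequality can be made equally universal.

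Familiar cases suggest that it can. Diffusive wires have $\mathrm{var}(g)$ of order one [3], and $N$ decoupled random channels give order $N$. We know of no earlier example with independent point scatterers and a variance of larger order than $N$. The standard rank argument of CM [4,5], however, gives only $\mathrm{var}(g)\lesssim M$, the volume of the sample. In this work we close this gap in three dimensions, and up to logarithms in two. For large samples of length $L$ with independent site disorder we obtain the following.

- In three dimensions the bound $\mathrm{var}(g)\lesssim\min(M,N^2)$ is attained. The transmission $g/N$ self-averages for every independent disorder if and only if $L/N\to0$.
- In two dimensions the volume bound improves by a factor $\ln\ln n$. Self-averaging always holds if $L=o(N\ln\ln N)$, and it can fail once $L\ge N\ln^{3/2}N$.
- In sufficiently long samples, nearly half of the realizations can be almost perfect mirrors while nearly half transmit a fixed fraction of the flux.

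The examples build on the relation between zero modes of bipartite lattices and maximum matchings [6]. An imbalance between sublattices is known to affect transport [7]. The new step is to convert the total imbalance of a sample into a proportional number of open eigenchannels.

We work on the waveguide $\mathbb Z\times[w]^{d-1}$, where $d=2$ or $3$ and $[w]=\{1,\dots,w\}$. The side walls are Dirichlet, and the field obeys

$$-\sum_{r'\sim r}E(r')+(2d-\Omega^2+\omega_r)E(r)=0.\tag{1}$$

The frequency $\Omega\in(0,2)$ is fixed; the simulations of Ref. [2] have $\Omega=1$. The real variables $\omega_r$ vanish outside the sample $\Lambda=[L]\times[w]^{d-1}$. Put $M=|\Lambda|$ and $n=\min(L,w)$. The letter $C$ denotes large constants depending only on $\Omega$.

*Construction of the bounds.* There are five steps. They contain the definitions and statements, and the Supplemental Materials (SM) contain the proofs.

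*Step 1 – formulation of the problem.* Let $h\ge0$ be the Dirichlet Laplacian of the cross section. For $\lambda\ge0$ define $z(\lambda)$ by $z+z^{-1}=2+\lambda-\Omega^2$, with $\mathrm{Im}\,z>0$ if $\lambda<\Omega^2$ and $0<z\le1$ otherwise. This function is continuous. Put $Z=z(h)$ and $\gamma=\mathrm{Im}\,Z\ge0$. The open channels span the range of $\gamma$. Their number $N$, assumed nonzero, is of order $w^{d-1}$.

Write $E_x$ for the field in layer $x$. A scattering state with incoming current amplitude $c\in\mathrm{ran}\,\gamma$ solves Eq. (1) on $\Lambda$ with

$$E_0=ZE_1-2i\gamma^{1/2}c,\qquad E_{L+1}=ZE_L.\tag{2}$$

The transmission matrix is given by $tc=\gamma^{1/2}E_L$. For every $\omega$ it is well defined and is a contraction [SM (S1)]. We put

$$g=\mathrm{Tr}\,t^\dagger t,\qquad T=g/N\in[0,1].$$

An *independent disorder* is any product measure on $\mathbb R^M$. It is a *binary medium* if each $\omega_r$ is either deterministic or takes two values with probability $1/2$ each. The problem is: *how large can $\mathrm{var}(g)$ be for an independent disorder?*

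*Step 2 – inequalities valid for every independent disorder.* Changing one site changes $g$ by at most one. In two dimensions, changing a whole rectangle changes $g$ by at most a multiple of its perimeter. These facts take the place of the Lipschitz estimate of Ref. [2].

**Theorem 1.** *For all $L,w$ and every independent disorder,*

$$\mathrm{var}(g)\le\tfrac14\min(M,N^2),\qquad \Pr(|T-\mathbb ET|>\varepsilon)\le2e^{-2N^2\varepsilon^2/M}.\tag{3}$$

*If $d=2$ and $n\ge C$, then also*

$$\mathrm{var}(g)\le\frac{CM}{\ln\ln n},\qquad \Pr(|T-\mathbb ET|>\varepsilon)\le2\exp\Big(-\frac{N^2\varepsilon^2\ln\ln n}{CM}\Big).\tag{4}$$

Inequality (3) is the standard rank argument [4,5]. The gain in (4) follows the reasoning of Imry and Ma and of Aizenman and Wehr [8], which is known to give iterated-logarithm rates in spin systems [9]. Su [10] has recently improved the Efron–Stein inequality, with applications to two-dimensional area laws. We claim no priority for the abstract estimate behind (4).

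*Step 3 – a medium that computes a minimum cut.* A *network* on the box of cells $[L']\times[w']^{d-1}$ is a finite multigraph without loops, subject to the following rules.

- Each cell holds at most $\kappa$ vertices, and edges join vertices in equal or adjacent cells.
- Vertices in the first layer of cells may carry dangling edges, called *ports*. Their total number is $P$.
- Each vertex has degree between $1$ and $\kappa$, ports included.
- Some vertices are *sources*, with charge $q_v=\xi_v+\xi_v'-1$, where all the bits $\xi_v,\xi'_v\in\{0,1\}$ are independent and fair. Other vertices have $q_v=0$.

For a vertex set $B$, let $q(B)$ be its charge, $p(B)$ its number of ports, and $e(B)$ the number of edges joining it to its complement $B^c$. Define

$$X=\min_B\,[q(B)+e(B)+p(B^c)]-\min_B\,[q(B)+e(B)+p(B)].\tag{5}$$

This is the difference between the ground-state energies of a random-field Ising model under two opposite boundary conditions at the ports [11]. A bit is *pivotal* if flipping it changes $X$.

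**Proposition 2.** *There is $b=b(\kappa,\Omega)$ with the following property. For every network and all $L\ge bL'$, $w\ge bw'$, there is a function $g_0$ of the bits such that:*

1. *$\frac45(P+X)\le g_0\le P+X$;*
2. *raising a bit from $0$ to $1$ increases $g_0$ by at least $\frac35$ if the bit is pivotal, and leaves $g_0$ unchanged otherwise;*
3. *$g_0$ is a uniform limit of conductances of binary media on $\Lambda$ in which each bit controls one site.*

By Bessel's inequality,

$$\mathrm{var}(g_0)\ge\sum_\xi\Big(\tfrac12\mathbb E\big[g_0|_{\xi=1}-g_0|_{\xi=0}\big]\Big)^2\ge\frac9{100}\sum_\xi\Pr(\xi\text{ is pivotal})^2.\tag{6}$$

We therefore look for networks in which many bits are pivotal.

*Step 4 – mirrors and windows.* For a chain of well-connected clusters, Eq. (5) reduces to a random walk on an interval of length of order $N$. The walk spreads over this interval in a long chain, and the conductance follows it.

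**Theorem 3.** *Let $d\in\{2,3\}$ and $0<\delta<1/2$. For $w\ge w_0(\delta,\Omega)$ and $L\ge L_0(w,\delta,\Omega)$ there is a binary medium with*

$$\Pr(g<\delta)\ge\tfrac12-\delta,\qquad\Pr(g>\delta N/C)\ge\tfrac12-\delta.$$

*Step 5 – the optimal variance.* The charge in a cube of side $s$ is of order $s^{d/2}$, and it must leave through about $s^{d-1}$ edges. In three dimensions there is room for it, so sources can have positive density. In two dimensions the two orders coincide, and we space the sources $\ln^{3/4}n$ cells apart. This is the Leighton–Shor matching scale [12,13].

**Theorem 4.** *For all $L,w$ with $n\ge C$ there is a binary medium with*

$$\mathrm{var}(g)\ge\frac1C\begin{cases}\min(M,N^2),&d=3,\\[2pt] \min(M/\ln^{3/2}n,\;N^2),&d=2.\end{cases}\tag{7}$$

Since $M/N^2$ is of order $L/N$, Theorems 1 and 4 give the criteria listed at the start, with self-averaging meaning $\mathrm{var}(T)\to0$ as $L,w\to\infty$. Moreover, a tail bound $2e^{-a\varepsilon^2}$ implies $\mathrm{var}(T)\le2/a$. In three dimensions, for $L\le N$, the best rate valid for all independent disorder is therefore of order $N/L$.

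The map $c\mapsto\|tc\|^2$ is $2$-Lipschitz on the unit sphere in every medium. So in each realization of our examples almost all incoming waves have nearly the same transmission, as Ref. [2] predicts. In the long examples that common value varies by order one between realizations. Typicality over waves thus persists where typicality over samples is lost.

The examples have site-dependent laws, are tuned to one frequency, and have a finite contrast that we do not bound uniformly in the sample size. They contradict neither Eq. (10) of Ref. [2] for identically distributed Gaussian disorder nor universal conductance fluctuations. They show that such results must use more about the disorder than its independence. We have treated only the output face, and the exact logarithmic factor in two dimensions remains open.

---

# Supplemental Materials

The material is arranged as follows.

- Sec. S0 states the known results that we use.
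- Secs. S1 and S2 prove Theorem 1.
- Sec. S3 proves Proposition 2.
- Sec. S4 evaluates $X$ on tree-like networks and proves Theorem 3.
- Secs. S5 and S6 prove Theorem 4 for $d=3$ and $d=2$.

## S0 Known results

**Bounded differences and Efron–Stein** [4]. If each of $M$ independent variables can change $f$ by at most $1$, then $\mathrm{var}(f)\le M/4$ and $\Pr(|f-\mathbb Ef|>u)\le2e^{-2u^2/M}$. For independent groups of variables, the orthogonal Hoeffding decomposition $f=\sum_Sf_S$ satisfies

$$\sum_i\mathbb E\,\mathrm{var}_i(f)=\sum_S|S|\,\mathbb Ef_S^2\ge\mathrm{var}(f),$$

where $\mathrm{var}_i$ is the variance over group $i$ alone.

**Freedman's inequality** [14]. A martingale with increments bounded by $s$ and total conditional variance at most $V$ moves by more than $u$ with probability at most $2\exp[-u^2/(2V+2su/3)]$.

**Berry–Esseen.** Suppose a sum of independent centered variables bounded by $1$ has variance $\sigma^2$. Its distribution function is within $1/\sigma$ of that of the centered Gaussian of variance $\sigma^2$.

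**Generic rank** [15]. Suppose the nonzero entries of a matrix are algebraically independent. Its rank is the number of rows minus $\max_R(|R|-|\mathrm{col}(R)|)$. Here $R$ ranges over sets of rows, and $\mathrm{col}(R)$ is the set of columns with a nonzero entry in $R$.

**Lattice animals** ([13], Proposition 2.2 and Eq. (11), following [12]). For independent standard Gaussians $\zeta_v$ on a square of side $m\ge3$ in $\mathbb Z^2$,

$$\mathbb E\max_{B\ne\emptyset}\frac{|\sum_{v\in B}\zeta_v|}{\mathrm{per}(B)}\le C\ln^{3/4}m,\tag{S1}$$

where $\mathrm{per}(B)$ counts the bonds of $\mathbb Z^2$ leaving $B$. The cited statement concerns connected sets; general sets split into components. The maximum is convex in $\zeta$, and $\mathrm{sign}\,\zeta_v=\sqrt{\pi/2}\,\mathbb E[\zeta_v\mid\mathrm{sign}\,\zeta]$. By Jensen's inequality (S1) therefore holds for random signs. It then holds for our charges, which are averages of two independent signs.

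## S1 Scattering states and the area law

Equations (1) and (2) read

$$AE=-2i\gamma_1^{1/2}c,\qquad A=H_\omega-Z_1-Z_L,\tag{S2}$$

where $H_\omega$ is real symmetric and subscripts indicate the layer on which an operator acts.

If $AE=0$, the imaginary part of $\langle E,AE\rangle$ gives $\gamma_1E=\gamma_LE=0$, and hence $A^\dagger E=0$. So $\ker A=\ker A^\dagger$, and this space is orthogonal to the ranges of $\gamma_1$ and $\gamma_L$. Therefore (S2) has a solution linear in $c$, and $tc$ does not depend on the choice of solution. Taking the same imaginary part for a solution of (S2) gives

$$\|tc\|^2+\|\gamma^{1/2}E_1-c\|^2=\|c\|^2,$$

so $t$ is a contraction.

**Lemma 1.1.** *Changing $\omega$ at one site changes $g$ by at most $1$. For $d=2$, changing $\omega$ in a rectangle $B\subset\Lambda$ with sides at most $s$ changes $g$ by at most $8s$.*

*Proof.* Suppose two contractions agree on a subspace of codimension $k$. In an orthonormal basis adapted to that subspace, their values of $\mathrm{Tr}\,t^\dagger t$ are seen to differ by at most $k$.

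For one site $r$, restrict $c$ by the condition $E(r)=0$. The same field then solves the problem for both media.

For a rectangle, require $E$ to vanish at both ends of every bond leaving $B$, using (2) in layers $0$ and $L+1$. These are at most $8s$ linear conditions on $c$. Replacing $E$ by zero inside $B$ leaves $E_1$ and $E_L$ unchanged, and gives a scattering state for both media. $\square$

Bounded differences and $0\le g\le N$ now give (3).

## S2 The improvement in two dimensions

Say that $f$ obeys the *area law* if, for every $s$, changing the variables in a rectangle with sides at most $s$ changes $f$ by at most $s$. This property survives fixing variables, averaging over them, and adding dummy variables. Let $v(s)$ be the supremum of $\mathrm{var}(f)/s^2$ over such functions of independent variables on an $s\times s$ square. Clearly $v(s)\le1/4$.

**Lemma 2.1.** *There is an absolute constant $C_0$ such that, for $0<\alpha\le1/4$, some $s\le\exp(e^{C_0/\alpha})$ has $v(s)<\alpha$.*

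*Proof.* Let $2\beta$ be the probability that a standard Gaussian exceeds $\sqrt{8/\alpha}$. Then $e^{-C/\alpha}\le\beta\le\alpha/4$. Put $k=\lceil\sqrt{2/\alpha}/\beta\rceil$. We claim that

$$v(s)\ge\alpha\quad\Longrightarrow\quad v(ks)\le v(s)-\beta.\tag{S3}$$

Take $f$ on a square of side $ks$, divided into $k^2$ squares of side $s$. Put $F=(f-\mathbb Ef)/s$, so that $|F|\le k$. Let $F_i$ be the conditional expectation of $F$ given the $i$th small square. The $F_i$ are independent, centered and bounded by $1$. Write $F=\sum_iF_i+R$ and $\sigma^2=\sum_i\mathbb EF_i^2$. The Hoeffding decomposition gives

$$\mathbb EF^2=\sigma^2+\mathbb ER^2,\qquad\sigma^2+2\mathbb ER^2\le k^2v(s).$$

If $\sigma^2\le k^2v(s)/2$, then $\mathbb EF^2\le\frac34k^2v(s)\le k^2(v(s)-\beta)$.

Otherwise $\sigma\ge k\sqrt{\alpha/2}$, and Berry–Esseen gives $\Pr(\sum_iF_i>2k)\ge2\beta-1/\sigma\ge\beta$. On this event $|R|\ge k$. Hence $\mathbb EF^2\le k^2v(s)-\mathbb ER^2\le k^2(v(s)-\beta)$.

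This proves (S3). It follows that $v(k^j)<\alpha$ for some $j\le1/\beta$, and $\beta^{-1}\ln k\le e^{C_0/\alpha}$. $\square$

*Proof of (4).* By Lemma 1.1, $f=g/8$ obeys the area law. Take $\alpha=2C_0/\ln\ln n$. For large $n$, Lemma 2.1 supplies $s\le\sqrt n$ with $v(s)<\alpha$.

Cover $\Lambda$ by at most $4M/s^2$ disjoint squares of side $s$, and reveal them one at a time. The resulting martingale has increments at most $s$, each with conditional variance at most $\alpha s^2$. Thus $\mathrm{var}(f)\le4\alpha M$.

Only deviations $u\le N\le w$ can occur. For these, $su\le M/\sqrt n\le\alpha M$, and Freedman's inequality gives the tail bound. $\square$

## S3 Proof of Proposition 2

### S3.1 From a network to linear equations

Put two real unknowns on each edge and on each port. At a vertex $v$ impose $\deg v-q_v$ homogeneous linear equations, each involving all $2\deg v$ incident unknowns. At a source, $\deg v-1$ equations are permanent and two are optional. Each optional equation is present exactly when its own bit is $0$. Choose all coefficients algebraically independent.

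Let $U\subset\mathbb R^{2P}$ be the projection of the solution space onto the port unknowns. Raising a bit removes one equation. It therefore leaves $U$ unchanged or enlarges it by one dimension.

**Lemma 3.1.** $\dim U=P+X$.

*Proof.* Suppose a vertex set $B$ has $i(B)$ internal edges. It carries $2i(B)+e(B)+p(B)-q(B)$ equations. It is incident to $2[i(B)+e(B)+p(B)]$ unknowns, or to $2[i(B)+e(B)]$ if the port unknowns are deleted.

All equations at one vertex involve the same unknowns, so the maximum in the generic rank formula can be taken over vertex sets. With and without the port unknowns, respectively, it equals

$$D=\max_B[-q(B)-e(B)-p(B)],\qquad D'=\max_B[-q(B)-e(B)+p(B)].$$

The kernel of the projection onto $U$ consists of the solutions with zero port unknowns. Hence $\dim U=2P+D-D'$, which equals $P+X$ by (5). $\square$

### S3.2 Drawing the equations on the lattice

The *incidence graph* has a node for each unknown and each equation, and a link for each nonzero coefficient. We modify it as follows. None of these operations changes $U$.

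1. Using equations $u'=u$, copy each port unknown to a *terminal* on the front face of the box of cells. Copy it also, along its row of cells, to a terminal at the same transverse position on the back face.
2. Replace each optional equation $\ell(u)=0$ by a permanent equation $\ell(u)=y$ and an optional equation $y=0$.
3. For $d=2$, remove crossings with the usual linear crossover [16]. Place copies $u_W$ and $u_N$ of the two unknowns west and north of the crossing. Add unknowns $u_E$ to the east, $u_S$ to the south and $y$ at the center, with
$$y=u_W+u_N,\qquad y=u_W+u_S,\qquad y=u_E+u_N.$$
Placed at the northwest, southwest and northeast corners, these equations give a planar graph. They force $u_E=u_W$ and $u_S=u_N$, and impose no other constraint. For $d=3$, simply route the links apart.
4. Reduce all degrees to at most three. Replace an unknown by a tree of copies, and an equation by a tree of partial sums, respecting the cyclic order of the links when $d=2$.

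Each cell contains a number of nodes and links bounded in terms of $\kappa$. Route the links between cells through distinct points of a fixed finite set on each cell face. Only finitely many cell patterns then occur, and each can be drawn without crossings along the lines of a sufficiently fine grid.

Refine the grid further, and lengthen the final links to reach layer $L$. For any prescribed $\rho$, this gives $b=b(\kappa,\rho)$ and, whenever $L\ge bL'$ and $w\ge bw'$, a set $\mathcal D\subset\Lambda$ with these properties:

- The lattice graph induced on $\mathcal D$ is the incidence graph with each link replaced by a path having at least one interior site.
- The only sites of $\mathcal D$ in layers $1$ and $L$ are the terminals.
- In each of these layers, the terminals are farther than $\rho$ from each other and from the side walls.

For now, put hard walls on $\Lambda\setminus\mathcal D$. This means that $A$ in (S2) is replaced by its principal submatrix on $\mathcal D$.

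Let $\Theta$ be the tridiagonal block on the interior of one path. Eliminating these sites couples the two end nodes by $-1/\det\Theta$ and shifts their diagonal entries. The determinant can take any nonzero real value: set all diagonal entries but the last equal to $2$, and vary the last. The shifts can be cancelled by the values of $\omega$ at the nodes. So we may choose $\omega$ to make the Schur complement of $H_\omega$ on the nodes equal to

$$\begin{pmatrix}a_0\Pi_{\rm term}&\mathsf F^{\mathsf T}\\ \mathsf F&0\end{pmatrix}.\tag{S4}$$

Here $\mathsf F$ is the coefficient matrix of the equations, $\Pi_{\rm term}$ projects onto the terminals, and $a_0$ is any real number. When a bit equals $1$, we put a wall at the node of its optional equation. This deletes exactly that row of $\mathsf F$.

### S3.3 The conductance

Let $\nu$ be the density of states of the Laplacian on $\mathbb Z^{d-1}$, and put $z_*=\int z\,d\nu$. Then $\mathrm{Im}\,z_*>0$. Choose a polynomial that approximates $z$ within $\frac16\mathrm{Im}\,z_*$ on $[0,4(d-1)]$. Let $\rho$ be its degree, which depends only on $\Omega$, and take $a_0=\mathrm{Re}\,z_*$.

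Let $\iota$ embed $\mathbb C^{2P}$ into the cross section at the terminal positions. Because the terminals are separated, the polynomial of $h$ compresses to a scalar, namely its integral against $\nu$. Hence

$$\|\iota^\dagger Z\iota-z_*\|\le\tfrac13\mathrm{Im}\,z_*.$$

It follows that $\Gamma=\iota^\dagger\gamma\iota\ge\frac23\mathrm{Im}\,z_*$, and that

$$Y=\Gamma^{-1/2}\big(\iota^\dagger(\mathrm{Re}\,Z)\iota-a_0\big)\Gamma^{-1/2}$$

has norm at most $1/2$. Also $O=\gamma^{1/2}\iota\,\Gamma^{-1/2}$ is an isometry.

Consider a scattering state, and complexify $U$. The second block row of (S4) says that the field on the unknown nodes lies in $\ker\mathsf F$. Its values on the front and back terminals are therefore the same vector $\psi\in U$. Pairing the first block row with elements of $\ker\mathsf F$ removes the term containing $\mathsf F^{\mathsf T}$ and leaves

$$\langle\psi',(\iota^\dagger Z\iota-a_0)\psi\rangle=i\langle\psi',\iota^\dagger\gamma^{1/2}c\rangle\qquad\text{for all }\psi'\in U.$$

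Let $\Pi$ project orthogonally onto $\Gamma^{1/2}U$, and let $Y_U$ be the compression of $Y$ to that space. Solving for $\Gamma^{1/2}\psi$ gives $t=iO(Y_U+i)^{-1}\Pi O^\dagger$. The conductance with hard walls is thus

$$g_0=\mathrm{Tr}\,(1+Y_U^2)^{-1}=\dim U-\mathrm{Tr}\,\varphi(Y_U),\qquad\varphi(y)=\frac{y^2}{1+y^2}.\tag{S5}$$

On $[-\frac12,\frac12]$ we have $0\le\varphi\le\frac15$. With Lemma 3.1 this proves assertion 1.

On the same interval, $\varphi$ is the sum of a nondecreasing and a nonincreasing function, each with values in $[0,\frac15]$. If $U$ grows by one dimension, the old and new eigenvalues of $Y_U$ interlace. Each monotone part then raises the trace by at most $\frac15$, so $g_0$ grows by at least $\frac35$. A bit that is not pivotal leaves $U$ unchanged. This proves assertion 2.

### S3.4 Removing the hard walls

Fix the bits, and let $A_0$ be the matrix (S2) with hard walls. It may be singular, so we take two limits in order.

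As in Sec. S1, $\ker A_0=\ker A_0^\dagger$, and this kernel decouples from the leads. On its orthogonal complement $A_0$ is invertible. Hence $A_0+\eta$ is invertible for small $\eta>0$, and its transmission matrix converges to that of $A_0$ as $\eta\to0$.

Now fix such an $\eta$, add it to $\omega$ on all sites that are not walls, and give every wall the finite value $\omega_r=\omega_*$. As $\omega_*\to\infty$, the Schur complement formula gives $A^{-1}\to(A_0+\eta)^{-1}\oplus0$.

There are finitely many bit configurations, so $\eta$ and $\omega_*$ can be chosen for all of them at once. Each bit selects one of two values at one site. This proves assertion 3. $\square$

## S4 Hubs, trees and the proof of Theorem 3

**Lemma 4.1.** *Let $B\subset[m]^d$ have at most $m^d/2$ points, and let $\partial$ count the bonds of the cube joining $B$ to its complement. Every coordinate hyperplane contains at most $2\partial$ points of $B$.*

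*Proof.* Join each ordered pair of points by the path that changes the coordinates in order. Each bond lies on at most $m^{d+1}/2$ of these paths. Thus $2|B||B^c|\le\partial\,m^{d+1}/2$, and so $|B|\le m\partial$.

Now take a point of $B$ in the hyperplane. The perpendicular line through it either contains a boundary bond or lies entirely in $B$. There are at most $\partial$ lines of the first kind and at most $|B|/m\le\partial$ of the second. $\square$

A *hub* is an uncharged cubic grid in which each bond is replaced by $\kappa_1$ parallel edges. We require its outgoing edges and ports to be attached on at most $33$ coordinate hyperplanes, with at most $18$ at any vertex. Take $\kappa_1=2\cdot33\cdot18$. Write $\mathrm{clip}_k(S)=\max(-k,\min(S,k))$.

**Lemma 4.2.** *Subdividing an edge by uncharged vertices, or contracting disjoint hubs to single vertices, does not change $X$. Suppose a network is a rooted tree in which $v$ is joined to its parent by $k_v$ parallel edges, and the root carries all $P=k_{\rm root}$ ports. Then $X=X_{\rm root}$, where*

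$$X_v=\mathrm{clip}_{k_v}(S_v),\qquad S_v=q_v+\sum_{u\text{ a child of }v}X_u.\tag{S6}$$

*Proof.* At a minimum in (5), a subdivided edge costs the same as the original edge.

If a set $B$ splits a hub, move the smaller part of the hub to the other side. By Lemma 4.1 this saves at least as many internal edges as that part has attachments. So both minima are attained by sets that split no hub.

For the tree, compare the least cost of the subtree at $v$ when the parent of $v$ lies in $B$ with the least cost when it does not. By induction the difference is $\min(S_v,k_v)-\min(S_v+k_v,0)=\mathrm{clip}_{k_v}(S_v)$. $\square$

In all the networks below, $\kappa$ is an absolute constant. Hence $b$ depends only on $\Omega$.

*Proof of Theorem 3.* Put $s=\lfloor w/b\rfloor$ and $k=s^{d-1}$. Line up $m$ hubs of side $s$ along the waveguide, with one vertex per cell. Join facing vertices of consecutive hubs by single edges. Attach one source to each hub by a single edge, and put $P=\lceil\delta k\rceil$ ports on distinct vertices of the front face.

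By (S6), $X_i=\mathrm{clip}_k(q_i+X_{i+1})$ for $i\ge2$, and $X=\mathrm{clip}_P(q_1+X_2)$. The first recursion is an irreducible aperiodic Markov chain on $\{-k,\dots,k\}$ with a symmetric transition matrix. So the law of $X_2$ tends to the uniform law as $m\to\infty$.

For large $k$, and then large $m$, each of the events $X=P$ and $X=-P$ has probability at least $\frac12-\delta$. On these events $g_0\ge\frac85\delta k$ and $g_0=0$, respectively. Assertion 3 of Proposition 2 completes the proof, with $L_0=bms$. $\square$

## S5 Proof of Theorem 4 in three dimensions

We use a tree whose links thicken toward the root, as in Leiserson's fat-trees [17]. Let $s=32^J$ with $J\ge1$, and let $1\le m\le s$. The network occupies the cells $[ms]\times[s]^2$.

### S5.1 The network

For $0\le j\le J$, partition the cells into dyadic *$j$-cubes* of side $2^j$, and also into dyadic *$j$-blocks* of side $32^j$. Each $j$-cube has one vertex of level $j$. The vertices of level $0$ are the sources. For $j\ge1$, the level-$j$ vertices in one $j$-block form a hub of side $16^j$. We regard a source as a grid of side $1$.

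For $j<J$, join each vertex on the front plane of a level-$j$ grid, by two edges, to the level-$(j+1)$ vertex whose cube contains it. Each grid is then joined to its parent by $k_j=2\cdot256^j$ edges.

In each $J$-block add a *dense hub* with one vertex per cell, and make the following connections:

- Join each vertex on the front plane of the level-$J$ hub, by two edges, to the dense vertex in the same cell.
- Join facing vertices of consecutive dense hubs by two edges.
- Give each front vertex of the first dense hub two ports.

Every hub has its attachments on at most $33$ planes, with at most $8\cdot2+2=18$ per vertex, as required.

We next check that the cells hold boundedly many vertices. For $j\ge1$, place the vertex of the cube $2^j\mathbf n+[2^j]^3$ in the cell $2^j\mathbf n+2^{j-1}(1,1,1)$. Each of its coordinates is an odd multiple of $2^{j-1}$. Route hub edges along straight lines. Route an edge to the next level by changing the coordinates one at a time, inside the larger cube. Subdivide all these edges once per cell.

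Every cell on a route starting at level $j\ge1$ has a coordinate that is an odd multiple of $2^{j-1}$ or of $2^j$. A given cell is therefore used by at most six such levels, and boundedly many times by each. Level $0$ and the dense hubs add a bounded amount. So $\kappa$ is absolute.

### S5.2 Pivotal bits

Contract the hubs and apply (S6). All the $X_v$ are symmetric, those of siblings are independent, and clipping does not increase absolute values. Hence $\mathbb ES_v^2$ is at most half the number of sources in the subtree at $v$. At level $j$, Chebyshev's inequality gives

$$\Pr(|S_v|\ge k_j)\le\frac{32^{3j}/2}{4\cdot256^{2j}}=\frac{2^{-j}}8.$$

Let $X^{(1)},\dots,X^{(m)}$ be the outputs of the level-$J$ hubs. Kolmogorov's maximal inequality gives

$$\Pr\Big(\max_i\Big|\sum_{i'\ge i}X^{(i')}\Big|\ge2s^2\Big)\le\frac{ms^3/2}{4s^4}\le\frac18.$$

Outside this event no dense hub clips its input.

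Fix a bit. With probability at least $1-\frac14-\frac18>\frac12$, every vertex on the path from its source to the root has $|S_v|\le k_v-1$. Flipping the bit then changes each $X_v$ on this path by exactly one. So the bit is pivotal with probability at least $\frac12$.

### S5.3 Counting the bits

Put $L'=\lfloor L/b\rfloor$ and $w'=\lfloor w/b\rfloor$. Let $s$ be the largest power of $32$ not exceeding $\min(L',w')$, and take $m=\min(\lfloor L'/s\rfloor,s)$. Place $\lfloor w'/s\rfloor^2$ disjoint copies of the network side by side. The quantity $X$ is additive over them.

The number of bits is at least $w^2\min(L,s^2)/C$. Since $s$ is of order $n$, this is at least $\min(M,N^2)/C$. Inequality (6) and assertion 3 of Proposition 2 give (7). $\square$

## S6 Proof of Theorem 4 in two dimensions

With $L',w'$ as above, put $n'=\min(L',w')$ and

$$K=\lceil\ln^{3/4}n'\rceil,\quad a=\lfloor n'/K\rfloor,\quad s=Ka,\quad m=\min(\lfloor L'/s\rfloor,K^2).$$

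The network is the grid $[ms]\times[s]$, with each bond replaced by $\kappa_2$ edges and with $\kappa_2$ ports at each vertex of the first column. The absolute constant $\kappa_2$ is fixed below. Divide the grid into $m$ *squares* of side $s$, and each square into $a^2$ *tiles* of side $K$. Make one vertex in each tile a source.

For a subset $B$ of a rectangular grid, let $\mathrm{cut}(B)$ be the number of grid bonds between $B$ and $B^c$, plus the number of points of $B$ in the first column. Then $e(B)+p(B)=\kappa_2\,\mathrm{cut}(B)$.

**Lemma 6.1.** *There is an absolute constant $C_2$ such that, with probability at least $\frac12$, every vertex set $B$ satisfies $|q(B)|\le C_2\,\mathrm{cut}(B)$.*

*Proof.* The array of tiles fits in a square of side $n'^2$. By (S1) and Markov's inequality, with probability at least $\frac34$ every set $\mathcal A$ of tiles satisfies

$$|q(\mathcal A)|\le C_1K\,\mathrm{per}(\mathcal A),\tag{S7}$$

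where $C_1$ is absolute and the perimeter is measured in tiles.

Let $Q_i$ be the charge of the $i$th square. The total charge has variance $ma^2/2\le s^2/2$. By Kolmogorov's inequality, with probability at least $\frac78$,

$$\Big|\sum_{i'\ge i}Q_{i'}\Big|\le2s\quad\text{for all }i.\tag{S8}$$

Assume both events, and fix $B$.

Let $B'$ be the set of tiles of which $B$ occupies more than half. Suppose exactly one of two adjacent tiles lies in $B'$. Let $\partial_1,\partial_2$ count the bonds cut by $B$ inside them, and $\partial_{12}$ those cut across their interface. Each of the $K$ interface bonds is either cut or has an end in the minority part of its tile. Lemma 4.1 therefore gives

$$K\le2\partial_1+2\partial_2+\partial_{12}.$$

The same holds at the front edge, with the exterior regarded as lying outside $B$. Summing over interfaces yields $K\,\mathrm{cut}(B')\le8\,\mathrm{cut}(B)$.

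Let $B''$ be the set of squares in which $B'$ contains more than half of the tiles. The same argument yields $a\,\mathrm{cut}(B'')\le8\,\mathrm{cut}(B')$.

We now compare the three charges.

- A tile contributes at most $1$ to $|q(B)-q(B')|$, and contributes only if it contains a cut bond. So $|q(B)-q(B')|\le\mathrm{cut}(B)$.
- A square contributes to $q(B')-q(B'')$ the charge of its minority set of tiles, up to sign. By Lemma 4.1, the perimeter of that set is at most $9$ times the number of bonds cut by $B'$ inside the square. By (S7), $|q(B')-q(B'')|\le9C_1K\,\mathrm{cut}(B')\le72C_1\,\mathrm{cut}(B)$.
- Summation by parts and (S8) give $|q(B'')|\le2s\,\mathrm{cut}(B'')\le128\,\mathrm{cut}(B)$.

The lemma follows with $C_2=129+72C_1$. $\square$

Take $\kappa_2=\lceil C_2\rceil+1$. Every nonempty $B$ has $\mathrm{cut}(B)\ge1$. So on the event of Lemma 6.1, the inequality

$$|q(B)|\le e(B)+p(B)\quad\text{for all }B\tag{S9}$$

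holds, and it still holds after any one bit is flipped.

Let $Q$ be the total charge. Under (S9) the second minimum in (5) is $0$. The expression in the first minimum equals $Q-q(B^c)+e(B^c)+p(B^c)$, so that minimum is $Q$. Thus $X=Q$ before and after the flip, and every bit is pivotal with probability at least $\frac12$.

Finally, place $\lfloor w'/s\rfloor$ disjoint copies side by side. The number of bits is

$$2ma^2\lfloor w'/s\rfloor\ge\frac wC\min\Big(\frac L{K^2},\,s\Big)\ge\frac1C\min\Big(\frac M{\ln^{3/2}n},\,N^2\Big).$$

Inequality (6) and assertion 3 of Proposition 2 give (7). $\square$
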